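# Extensions of Restricted Risk Measures and Expansions of the Permutahull

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a distortion risk measure that is defined only on the affine functions of a random vector extends to all random variables. Lagos, Espinoza, Moreno and Vielma showed by computer that extension can fail. They gave five points in the plane and an expansion of a permutahull that lies in their convex hull but is not a permutahull. We determine all finite sets of distinct, equally likely scenarios for which such an expansion exists. In dimension at least two it exists exactly when the set is none of the following: a pyramid; a centrally symmetric set that lies, apart from its center, in two parallel hyperplanes; or an affinely regular polygon, with its center allowed when the number of vertices is even. We also treat non-atomic distributions with compact support that give no mass to supporting hyperplanes. For these, all restricted distortion risk measures extend to the bounded random variables if and only if the distribution is elliptical.

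*Keywords:* Risk management; Robust optimization; Uncertainty sets; Permutahull

## 1. Introduction

A constraint on a coherent risk measure (Artzner et al., 1999) of a linear function of uncertain data is a robust constraint over a convex uncertainty set (Bertsimas and Brown, 2009; Natarajan et al., 2009). For finitely many equally likely scenarios, Bertsimas and Brown identified the sets that arise from distortion risk measures and called them *permutahulls*. Since a robust linear program only evaluates affine functions of the data, Lagos et al. (2015) proposed imposing the axioms on these functions alone. They observed that expanding a permutahull about the mean, an operation they call *epsilon scaling*, preserves the restricted axioms as long as the set stays in the convex hull of the scenarios.

Their main result is that such a measure may fail to extend to a distortion risk measure over all random variables (Example 5.1 and Corollary 5.5; we use the numbering of their preprint). The proof consists of one instance with five scenarios, certified with exact mixed integer programming solvers. It does not indicate which scenario sets have this behavior, and we know of no later work that does.

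We answer this question for distinct, equally likely scenarios, in every dimension and with no general position assumption (Theorem 5.1). In dimension at least two there are three explicit families of sets on which every epsilon scaling that satisfies the restricted axioms extends. On every other set, extension fails for a whole interval of such scalings of some Conditional Value-at-Risk. For scenarios in general position we also decide when *all* restricted distortion risk measures extend, whether or not they are epsilon scalings. In dimension at least two this happens only for simplices and affinely regular polygons (Corollary 5.7). For non-atomic, compactly supported distributions with no mass on supporting hyperplanes, the exceptions are the elliptical distributions (Theorem 3.1).

Extension theorems such as those of Koch-Medina and Munari (2014) start from a dense subspace and do not address this problem. Our tools come from discrete geometry. We use the known decomposition of a projected permutahedron into the $k$-set polytopes of Edelsbrunner et al. (1997); see Padrol and Philippe (2021). We also follow the order of the scenarios as a linear function rotates, as in the allowable sequences of Goodman and Pollack (1980).

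Section 2 fixes notation and recalls the results we need, and Section 3 treats non-atomic distributions. Section 4 reduces the finite problem to a family of linear identities and gives a proof by hand for the five-point example. Section 5 contains the classification.

## 2. Notation and Background on Restricted Risk Measures

Let $\tilde\omega$ be a random vector whose distribution $\mathbb P$ has compact support $\Omega\subseteq\mathbb R^d$. Random variables are functions on $(\Omega,\mathbb P)$, and an apostrophe denotes transposition. Our questions are invariant under affine changes of coordinates, so we assume throughout that
$$\operatorname{aff}(\Omega)=\mathbb R^d\qquad\text{and}\qquad \mathbb E[\tilde\omega]=0 .$$
We write $h(x):=\max_{\omega\in\Omega}x'\omega$ and $\mathcal V:=\{x'\tilde\omega+x_0: x\in\mathbb R^d,\ x_0\in\mathbb R\}$.

**Definition 2.1.** Let $\mathcal S$ be $\mathcal V$ or $L_\infty(\Omega,\mathbb P)$. A function $\rho:\mathcal S\to\mathbb R$ is a *coherent risk measure over* $\mathcal S$ if it is convex, positively homogeneous and monotone, and $\rho(\tilde v+t)=\rho(\tilde v)+t$ for $t\in\mathbb R$. It is a *distortion risk measure over* $\mathcal S$ if it is also law invariant and additive on comonotone pairs in $\mathcal S$. A function on $\mathcal V$ *extends* if it is the restriction of a distortion risk measure over $L_\infty$.

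For finite $\Omega$ the space $L_\infty$ contains all random variables. In general, a measure with no extension to $L_\infty$ has none to $L_1$. The basic distortion risk measure is $\mathrm{CVaR}_\delta(\tilde v)$, the average of the quantile function of $\tilde v$ over $[1-\delta,1]$.

**Definition 2.2.** For a distortion risk measure $\rho$ over $L_\infty$ and $\epsilon\ge0$, the *epsilon scaling* of $\rho$ is the restriction of $\epsilon\rho+(1-\epsilon)\mathbb E$ to $\mathcal V$. It is *admissible* if $\epsilon\rho(x'\tilde\omega)\le h(x)$ for all $x$.

An epsilon scaling is a distortion risk measure over $\mathcal V$ exactly when it is admissible (Lagos et al., 2015, Theorem 2.3 and Proposition 4.4). Indeed, it inherits every axiom except monotonicity, and a sublinear function is monotone if and only if it is nonpositive on nonpositive variables.

Suppose now that $\mathbb P$ is uniform on $N$ distinct points $\omega^1,\dots,\omega^N$. Let
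$$\check\Delta^N:=\Big\{q\in\mathbb R^N: q_1\ge\dots\ge q_N,\ \sum_i q_i=1\Big\},\qquad \widehat\Delta^N:=\{q\in\check\Delta^N:q_N\ge0\},$$
and let $\rho_q(\tilde v):=\sum_i q_iv_{[i]}$, where $v_{[1]}\ge\dots\ge v_{[N]}$ are the values of $\tilde v$.

**Theorem 2.3** (Bertsimas and Brown, 2009). *For uniform $\mathbb P$ on $N$ points, the distortion risk measures over all random variables are exactly the $\rho_q$ with $q\in\widehat\Delta^N$.*

The function $x\mapsto\rho_q(x'\tilde\omega)$ is the support function of
$$\Pi_q:=\operatorname{conv}\Big\{\sum_i q_{\sigma(i)}\omega^i:\sigma\text{ a permutation}\Big\},$$
which we call a permutahull when $q\in\widehat\Delta^N$. Epsilon scaling replaces $q_i$ by $\epsilon q_i+(1-\epsilon)/N$, and every element of $\check\Delta^N$ arises from $\widehat\Delta^N$ in this way. Hence all admissible epsilon scalings extend if and only if
$$\{\Pi_q: q\in\check\Delta^N,\ \Pi_q\subseteq\operatorname{conv}(\Omega)\}=\{\Pi_q:q\in\widehat\Delta^N\}.\tag{1}$$
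Lagos et al. showed that (1) fails for one set $\Omega$.

## 3. Epsilon Scalings for Non-Atomic Distributions

We call $\mathbb P$ *elliptical* if it is invariant under orthogonal maps once its covariance matrix is normalized to the identity. The uncertainty sets of distortion risk measures are then homothetic (Lagos et al., 2015, Lemma 3.4; Molchanov and Turin, 2021, Example 3.4). Part 1 below uses the same observation, and part 2 is a converse.

**Theorem 3.1.** *Let $\mathbb P$ be non-atomic with compact support, and suppose that every supporting hyperplane of $\operatorname{conv}(\Omega)$ has probability zero.*

1. *If $\mathbb P$ is elliptical, every distortion risk measure over $\mathcal V$ extends to $L_\infty$.*
2. *Otherwise there are $\delta\in(0,1)$ and a nondegenerate interval of $\epsilon$ for which the epsilon scaling of $\mathrm{CVaR}_\delta$ is admissible but is not the restriction of any law invariant coherent risk measure over $L_\infty$.*

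*Proof.* Normalize the covariance matrix to the identity. In part 1 we have $h(x)=R\|x\|$ for some $R>0$. A distortion risk measure $\mu$ over $\mathcal V$ satisfies $\mu(x'\tilde\omega)=\kappa\|x\|$ by law invariance. Subadditivity gives $\kappa\ge0$ and monotonicity gives $\kappa\le R$. Thus $(\kappa/R)\operatorname{ess\,sup}+(1-\kappa/R)\mathbb E$ is an extension.

For part 2, fix $\delta$ and let $f(x):=\mathrm{CVaR}_\delta(x'\tilde\omega)$, which is positive for $x\neq0$. The largest admissible value of $\epsilon$ is $\epsilon^*:=\min_{x\ne0}h(x)/f(x)$. Let $u$ attain this minimum, with $h(u)=1$. Suppose that, for arbitrarily small $\gamma>0$, the scaling with $\epsilon=(1-\gamma)\epsilon^*$ is the restriction of a law invariant coherent risk measure $\mu_\gamma$. We show that $\epsilon^*f=h$.

Fix $x\neq0$ and $0<s<h(x)$. The event $B:=\{x'\tilde\omega>s\}$ has positive probability. Since $\mathbb P(u'\tilde\omega=1)=0$, there is $\eta>0$ such that $A:=\{u'\tilde\omega>1-\eta\}$ satisfies $\mathbb P(A)\le\mathbb P(B)$. As $\mathbb P$ is non-atomic, $B$ has a subset of probability $\mathbb P(A)$, so $\mu_\gamma(1_B)\ge\mu_\gamma(1_A)$. From $u'\tilde\omega\le1-\eta+\eta1_A$ and $\mu_\gamma(u'\tilde\omega)=1-\gamma$ we get $\mu_\gamma(1_A)\ge1-\gamma/\eta$. The inequality $x'\tilde\omega\ge-h(-x)+(s+h(-x))1_B$ now gives
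$$(1-\gamma)\epsilon^*f(x)\ \ge\ s-(s+h(-x))\,\gamma/\eta .$$
Letting $\gamma\to0$ and then $s\to h(x)$ proves $\epsilon^*f=h$.

If the conclusion of part 2 fails, this argument applies to every $\delta$. The variables $x'\tilde\omega/h(x)$, $x\ne0$, then have the same $\mathrm{CVaR}_\delta$ for all $\delta$, and hence the same law. The last step is classical (cf. Eaton, 1981). Comparing variances shows that $h(x)$ is a multiple of $\|x\|$, and the Cramér–Wold theorem then shows that $\mathbb P$ is elliptical. ∎

## 4. An Extension Criterion for Permutahulls

From now on $\mathbb P$ is uniform on $N$ distinct points. Let $S_k(x)$ be the sum of the $k$ largest numbers among $x'\omega^1,\dots,x'\omega^N$. It is the support function of the $k$-set polytope, and $S_k(x)/k=\mathrm{CVaR}_{k/N}(x'\tilde\omega)$. We have $S_N=0$. For $1\le k<N$ we have $S_{N-k}(x)=S_k(-x)$, and $S_k(x)>0$ when $x\neq0$.

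With $a_k:=q_k-q_{k+1}$, summation by parts gives
$$\rho_q(x'\tilde\omega)=\sum_{k<N}a_kS_k(x),\qquad Nq_N=1-\sum_{k<N}ka_k.\tag{2}$$
Thus the epsilon scalings correspond to the nonnegative combinations of the $S_k$. Such a function extends if and only if it has a representation $\sum_k a_kS_k$ with $a\ge0$ and $\sum_k ka_k\le1$.

Let $m$ be the largest number of points of $\Omega$ on a supporting hyperplane of $\operatorname{conv}(\Omega)$. Then $d\le m\le N-1$.

**Proposition 4.1.** *Every admissible epsilon scaling extends if and only if there are numbers $b_{kj}\ge0$ such that*
$$S_k=\sum_{j=1}^m b_{kj}S_j\qquad(1\le k<N).\tag{3}$$
*If there are no such numbers, then for some $k<N$ the epsilon scaling of $\mathrm{CVaR}_{k/N}$ is admissible and does not extend for all $\epsilon$ in a nondegenerate interval.*

*Proof.* Assume (3), and choose $u\neq0$ such that $u'\omega$ is maximal at $m$ points of $\Omega$. An admissible scaling can be written as $\sum_{j\le m}a_jS_j\le S_1$ with $a\geq0$. Since $S_j(u)=jS_1(u)$ for $j\le m$, evaluation at $u$ gives $\sum_j ja_j\le1$. So the scaling extends.

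Conversely, let $cS_k$ be the largest admissible scaling of $\mathrm{CVaR}_{k/N}$. Then $cS_k(x)=S_1(x)$ for some $x\ne0$. If it extends, then $cS_k=\sum_j a_jS_j$ with $a\ge0$ and $\sum_j ja_j\le1$, so
$$S_1(x)=\sum_j a_jS_j(x)\le\sum_j ja_jS_1(x)\le S_1(x).$$
Hence $a_j>0$ implies $S_j(x)=jS_1(x)$, which forces $j\le m$. Therefore, if (3) fails, the largest admissible scaling does not extend for some $k$. The extendable combinations form a compact set, so all slightly smaller scalings also fail to extend. ∎

For generic scenarios we can decide each scaling separately.

**Proposition 4.2.** *Suppose that $d\ge2$ and that the differences $\omega^i-\omega^j$, $i<j$, are pairwise non-parallel. For $q\in\check\Delta^N$, the restriction of $\rho_q$ to $\mathcal V$ extends if and only if $q_N\ge0$.*

*Proof.* The hyperplanes $(\omega^i-\omega^j)^\perp$ are distinct, and they cut $\mathbb R^d$ into cones on which every $S_k$ is linear. For $k<N$ the function $S_k$ is not linear, so it has different gradients on two adjacent cones. At a relative interior point of their common wall exactly one pair of scenarios is tied, necessarily in positions $k$ and $k+1$. There $S_k$ is not differentiable, while every other $S_l$ is. Thus $S_1,\dots,S_{N-1}$ are linearly independent, and the claim follows from (2). ∎

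**Example 4.1.** Up to a factor of 100, the scenarios of Lagos et al. are $(86,50)$, $(57,81)$, $(13,99)$, $(-96,30)$ and $(85,-52)$. Their weights are $q=(27,27,27,27,-8)/100$. To two decimals, the ten slopes between these points are
$$-4.75,\ -2.10,\ -1.07,\ -0.67,\ -0.45,\ -0.41,\ 0.11,\ 0.33,\ 0.63,\ 102.$$
They are distinct and $q_5<0$, so the measure does not extend.

## 5. Classification in the Finite Support Case

When some differences are parallel, the $S_k$ can satisfy linear relations, and a scaling with a negative weight can extend. Our main result says exactly when these relations suffice to extend all admissible scalings. Recall that the mean is at the origin.

**Theorem 5.1.** *Let $\mathbb P$ be uniform on a finite set $\Omega$ that affinely spans $\mathbb R^d$, $d\ge2$. Every admissible epsilon scaling extends, that is, (1) holds, if and only if one of the following is true.*

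*(i) $\Omega$ is a pyramid: all its points but one lie on a hyperplane.*

*(ii) $\Omega=-\Omega$, and there is $x$ with $|x'\omega|=1$ for all $\omega\in\Omega\setminus\{0\}$.*

*(iii) $d=2$ and, up to a linear map, $\Omega$ is the vertex set of a regular $n$-gon, possibly together with its center if $n$ is even.*

*For $d=1$, (1) holds if and only if $\Omega=-\Omega$. In all other cases there are $k<N$ and a nondegenerate interval of $\epsilon$ for which the epsilon scaling of $\mathrm{CVaR}_{k/N}$ is a distortion risk measure over $\mathcal V$ that does not extend.*

In Sections 5.1 and 5.2 we assume that $d\geq2$ and that (3) holds. In particular $m\ge2$.

### 5.1. Levels Parallel to a Largest Facet

Fix $u$ such that $u'\omega$ has maximum value $1$, attained at $m$ points of $\Omega$. A *level* is a maximal set of scenarios with the same value of $u'\omega$. We order the levels by decreasing value, and call a level *inner* if it is neither first nor last.

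Choose $w$ such that $w'\omega$ is injective on each level. Number the scenarios so that $t_i:=u'\omega^i$ is nonincreasing and $p_i:=w'\omega^i$ is strictly decreasing within each level. Put
$$T_k:=t_1+\dots+t_k=S_k(u),\qquad P_k:=p_1+\dots+p_k,\qquad g_k:=t_k-t_{k+1}.$$
We call $k<N$ a *break* if $g_k>0$. The first break is $m$.

To each scenario we associate the line
$$\ell_i(y):=(w-yu)'\omega^i=p_i-t_iy,$$
and we think of $y\in\mathbb R$ as time. These lines are distinct, and two of them are parallel exactly when they belong to the same level. For very negative $y$ we have $\ell_1(y)>\dots>\ell_N(y)$.

The sum of the $k$ highest lines is the convex piecewise linear function $s_k(y):=S_k(w-yu)$. For $k<N$ let $\tau_k$ be the first time at which a line of index at most $k$ meets a line of larger index. This is the first kink of $s_k$. Two lines stay in reversed order after they meet, so
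$$\min_{i\le k}\ell_i(y)=\max_{i>k}\ell_i(y)\quad\Longleftrightarrow\quad y=\tau_k.\tag{4}$$
Replacing $w$ by $w-\tau_mu$, we assume $\tau_m=0$. Finally, let $J(k):=\max\{j:b_{kj}>0\}$.

**Lemma 5.2.**

1. *$0=\tau_m<\tau_{m-1}<\dots<\tau_1$, and $\tau_k=\tau_{J(k)}$ for all $k<N$.*
2. *If $k$ is a break, then $S_k=(T_k/m)S_m$.*
3. *$p_1\ge\dots\ge p_N$, with $p_k=p_{k+1}$ exactly when $k$ is a break. In particular $P_k=S_k(w)$.*

*Proof.* For $j\le m$ we have $\tau_j=\min_{i>m}(p_j-p_i)/(1-t_i)$, which is strictly decreasing in $j$. Kinks of convex functions cannot cancel in (3), so $\tau_k=\min\{\tau_j:b_{kj}>0\}$. This proves part 1.

If $k$ is a break, then $S_k$ is linear near $u$. For $j<m$ the convex function $S_j$ is not differentiable at $u$, so $b_{kj}=0$. Evaluation at $u$ gives part 2.

By part 1 no two lines meet before time $0$, so the $p_i$ are nonincreasing. If $k$ is a break, then $\tau_k=0$ and (4) gives $p_k=p_{k+1}$. Otherwise $p_k>p_{k+1}$ by our numbering. ∎

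**Lemma 5.3.** *No two consecutive levels are single points. An inner level that is a single point equals $\{0\}$, and then $\Omega\setminus\{0\}$ satisfies (3) with the same $m$ and $u$.*

*Proof.* Let $v_k:=S_k-S_{k-1}$, so that $v_k(x)$ is the $k$-th largest value of $x'\omega$. If $\{\omega^k\}$ is a level, then $k>m$, and Lemma 5.2 gives $v_k=(t_k/m)S_m$. This includes the case $k=N$, because $S_N=0$ and $T_N=0$. If $\{\omega^{k+1}\}$ were also a level, we would have $p_k-p_{k+1}=(g_k/m)S_m(w)>0$, contradicting Lemma 5.2.

Suppose that $\{\omega^k\}$ is inner. Both neighboring levels have at least two points, so
$$p_{k-2}>p_{k-1}=p_k=p_{k+1}>p_{k+2}.$$
Of the three concurrent lines, $\ell_k$ has the middle slope. It is therefore the $k$-th highest line on both sides of time $0$, and $(t_k/m)s_m$ has no kink there. Since $s_m$ has a kink at $0$, we get $t_k=0$ and $v_k\equiv0$. Near $u$ we have $v_k(x)=x'\omega^k$, so $\omega^k=0$.

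Deleting this point changes neither the mean nor the convex hull. It removes the $k$-th entry of every sorted list, so the new partial sums are $S_1,\dots,S_{k-1},S_{k+1},\dots,S_N$. These satisfy (3), because $k>m$. ∎

The next lemma is the main step. By Lemma 5.2, every time $\tau_k$ is one of $\tau_1,\dots,\tau_m$. This bounds the spread of an inner level from above, while the nonnegativity of the $b_{kj}$ bounds it from below.

**Lemma 5.4.** *If $m\ge3$, there is no inner level other than possibly $\{0\}$.*

*Proof.* Suppose otherwise. By Lemma 5.3 we may assume that there are $r\ge3$ levels and that every inner level has at least two points. At time $0$ the lines then meet only in the pairs $\ell_k,\ell_{k+1}$ with $k$ a break, and for such $k$ the slope of $s_k$ jumps by $g_k$. Part 2 of Lemma 5.2 gives
$$g_k=g_mT_k/m\qquad\text{for every break }k.\tag{5}$$

*Step 1: choice of a level.* Let $\overline\ell_\nu$ and $\underline\ell_\nu$ be the highest and lowest lines of level $\nu$. The lines $\overline\ell_{\nu+1}$ and $\underline\ell_\nu$ meet at time $0$, and $\overline\ell_{\nu+1}>\underline\ell_\nu$ at positive times. If $\nu$ is inner, then
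$$\underline\ell_{\nu-1}(0)=\overline\ell_\nu(0)>\underline\ell_\nu(0)=\overline\ell_{\nu+1}(0),$$
so $\underline\ell_{\nu-1}$ and $\overline\ell_{\nu+1}$ meet at a positive time. Let $\theta$ be the earliest of these times, attained for the inner level with indices $k_1+1,\dots,k_2$. On $[0,\theta]$ we have
$$\overline\ell_2\ge\underline\ell_1\ge\overline\ell_3\ge\underline\ell_2\ge\dots\ge\overline\ell_r\ge\underline\ell_{r-1},$$
and the inequalities $\overline\ell_{\nu+1}\ge\underline\ell_\nu$ are strict at $\theta$. Consequently, for every break $c$,
$$\min_{i\le c}\ell_i=\ell_c\quad\text{and}\quad\max_{i>c}\ell_i=\ell_{c+1}\qquad\text{on }[0,\theta],\tag{6}$$
and at time $\theta$ no other line attains this minimum or this maximum.

Let $z:=\ell_{k_1}(\theta)=\ell_{k_2+1}(\theta)$. Then $\ell_{k_1+1}(\theta)>z>\ell_{k_2}(\theta)$. Let $k$ be the last index in the chosen level with $\ell_k(\theta)>z$, so that $k_1<k<k_2$. By (4) and (6), $\tau_k=\theta$. Put $j:=J(k)$. Then $\tau_j=\theta>0$, so $j<m$.

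For $j\le l\le m$ we have $\tau_l\in[0,\theta]$, and (6) shows that $\ell_l$ meets $\ell_{m+1}$ at that time. Hence $\tau_l=(p_l-p_{m+1})/g_m$, and
$$D:=\sum_{l=j+1}^m(\theta-\tau_l)=\frac1{g_m}\sum_{l=j+1}^m(p_j-p_l).\tag{7}$$

*Step 2: the spread of the level.* Put
$$X:=\sum_{i=k_1+1}^{k}\big(\ell_i(\theta)-z\big),\qquad Y:=\sum_{i=k+1}^{k_2}\big(z-\ell_i(\theta)\big).$$
For $k_1<i\le k$, the line $\ell_i$ meets $\ell_{k_1}$ at a time $y_i\in[0,\theta)$, and $\ell_i(\theta)-z=g_{k_1}(\theta-y_i)$. By (6), the lowest line of index less than $i$ at time $y_i$ is $\ell_{k_1}$. The highest line of index at least $i$ is $\ell_i$, because $\ell_{k_2+1}\le\ell_{k_1}$ on $[0,\theta]$. Thus $y_i=\tau_{i-1}$ by (4).

The times $y_i$ are distinct and smaller than $\tau_j$. By Lemma 5.2 they belong to $\{\tau_{j+1},\dots,\tau_m\}$. Therefore
$$X\le g_{k_1}D,\qquad\text{with equality only if }k-k_1=m-j.\tag{8}$$

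Similarly, if $k<i\le k_2$ and $\ell_i(\theta)<z$, then $\ell_i$ meets $\ell_{k_2+1}$ at a time $y_i\in[0,\theta)$, and $z-\ell_i(\theta)=g_{k_2}(\theta-y_i)$. By (4) and (6), $y_i=\tau_i$. These times are again distinct elements of $\{\tau_{j+1},\dots,\tau_m\}$. At most one line of the level has $\ell_i(\theta)=z$, so
$$Y\le g_{k_2}D,\qquad\text{with equality only if }k_2-k\in\{m-j,\ m-j+1\}.\tag{9}$$

*Step 3: equality is forced.* Let $\alpha:=(k_2-k)/(k_2-k_1)\in(0,1)$. Since $t_i$ is constant on the level,
$$T_k=\alpha T_{k_1}+(1-\alpha)T_{k_2}.$$
On the level, $p_i$ differs from $\ell_i(\theta)-z$ by a constant. Since $\alpha(k-k_1)=(1-\alpha)(k_2-k)$, it follows that
$$P_k-\alpha P_{k_1}-(1-\alpha)P_{k_2}=\alpha(P_k-P_{k_1})-(1-\alpha)(P_{k_2}-P_k)=\alpha X+(1-\alpha)Y.$$
Lemma 5.2 gives $P_c=T_cP_m/m$ for $c=k_1,k_2$. Together with (5) and (7)–(9), this yields
$$P_k\le\frac{T_k}{m}\,(P_m+g_mD)=\frac{T_k}{m}\,\big(P_j+(m-j)p_j\big).\tag{10}$$
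On the other hand, $P_l/l\ge P_j/j$ for $l\le j$. Evaluating (3) at $w$ and at $u$ gives
$$P_k=\sum_{l\le j}b_{kl}P_l\ \ge\ \frac{P_j}{j}\sum_{l\le j}l\,b_{kl}=T_k\,\frac{P_j}{j}.\tag{11}$$
As $T_k>0$ and $j<m$, (10) and (11) imply $P_j/j\le p_j$. Since $p_1>\dots>p_m$, this forces $j=1$. The two bounds then coincide, so (8) and (9) hold with equality. We conclude that
$$S_k=T_kS_1,\qquad k-k_1=m-1,\qquad k_2-k\in\{m-1,m\}.$$
In particular, both $\alpha$ and $1-\alpha$ are at least $(m-1)/(2m-1)$.

*Step 4: the kinks at time $\theta$.* By Step 1, exactly $k-1$ lines are above $z$ at time $\theta$. The lines through $(\theta,z)$ are $\ell_{k_1}$, $\ell_{k_2+1}$ and possibly $\ell_{k+1}$. So the slope of $s_k$ jumps at $\theta$ by $t_{k_1}-t_{k_2+1}=g_{k_1}+g_{k_2}$. The slope of $s_1$ jumps at $\theta=\tau_1$ by at least $g_m$. From $s_k=T_ks_1$ and (5) we obtain
$$T_{k_1}+T_{k_2}\ \ge\ mT_k\ \ge\ \frac{m(m-1)}{2m-1}\,(T_{k_1}+T_{k_2}).$$
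Hence $m(m-1)\le2m-1$, which is false for $m\ge3$. ∎

### 5.2. Symmetries of the Scenario Set

**Lemma 5.5.** *If the last level has at least two points, then $\Omega=-\Omega$.*

*Proof.* Let $C_j:=S_j/j$. Then $C_1\ge\dots\ge C_m$ pointwise, and $C_j(u)=1$ for $j\le m$. By (3), the cone $\mathcal C$ generated by all the $S_k$ satisfies
$$\mathcal B:=\{f\in\mathcal C:f(u)=1\}=\operatorname{conv}\{C_1,\dots,C_m\}.$$
Write $f^-(x):=f(-x)$. The map $f\mapsto f^-$ preserves $\mathcal C$, because $S_k^-=S_{N-k}$. On $\mathcal C\setminus\{0\}$ the ratio $R(f):=f(-u)/f(u)$ is maximal at $C_1$. Since $R(f^-)=1/R(f)$, it is minimal at $C_1^-$.

Suppose that the last level has fewer than $m$ points. Then $C_j(-u)>C_m(-u)$ for all $j<m$, so the only minimizers of $R$ are the multiples of $C_m$. But $C_m$ is linear near $u$, whereas $C_1^-$ is not, because the last level has at least two points. This is a contradiction.

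So the last level has $m$ points, and the values $C_j(-u)$, $j\le m$, coincide. Then $R$ is constant, and $R(f^-)=1/R(f)$ gives $R\equiv1$. Thus $f\mapsto f^-$ is an affine bijection of $\mathcal B$. It permutes the extreme points of $\mathcal B$ and preserves the pointwise order. These extreme points form a finite chain, so each of them is fixed. Hence every $S_k$ is even, and $x'\tilde\omega$ has the same law as $-x'\tilde\omega$ for all $x$. The Cramér–Wold theorem gives $\Omega=-\Omega$. ∎

The second half of the next proof is a variant of Problem 1 of the 1999 International Mathematical Olympiad, on sets that are symmetric about every perpendicular bisector.

**Lemma 5.6.** *If $m=2$, then $\Omega$ is of type (iii).*

*Proof.* Here $d=2$. After a linear map we may assume $\sum_i\omega^i(\omega^i)'=I$. By (3), the sorted vector of the values $x'\omega^i$ lies, for every $x$, in a fixed subspace $E\subseteq\mathbb R^N$ of dimension at most two.

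The lines $(\omega^i-\omega^j)^\perp$ cut the plane into sectors. On each sector the sorted vector equals $Ax$, where the rows of $A$ are the scenarios in some order. Each such $A$ is an isometry of $\mathbb R^2$ onto $E$. For two adjacent sectors we therefore have $A_2=A_1Q$ with $Q$ orthogonal. The map $Q$ fixes the common ray and is not the identity, so it is the reflection in the line containing that ray. Comparing rows gives $Q\Omega=\Omega$.

Thus the orthogonal symmetry group of $\Omega$ is dihedral, say with $n$ mirrors, and every difference of two scenarios is perpendicular to a mirror. Since $\Omega$ contains a triangle, $n\ge3$.

Let $\Gamma$ be the set of scenarios of largest norm. The $n$ rotations act freely on $\Gamma$, so $n$ divides $|\Gamma|$. The chords from one point of $\Gamma$ to the others have distinct directions, so $|\Gamma|-1\le n$. Hence $\Gamma$ is a regular $n$-gon. At each vertex, the $n$ allowed directions are those of the $n-1$ chords and of the tangent to the circumcircle, which is parallel to the chord joining the two neighboring vertices.

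Any $\xi\in\Omega\setminus\Gamma$ lies inside the circle, so the line from each vertex through $\xi$ passes through a second vertex. The vertices are thus paired by chords that cross at $\xi$. Each of these chords has equally many vertices on its two sides. So $n$ is even, the chords are diameters, and $\xi=0$. ∎

### 5.3. Proof of the Classification and Consequences

*Proof of Theorem 5.1.* By Proposition 4.1 it suffices to determine when (3) holds.

Suppose that (3) holds and $d\ge2$. If $m=2$, Lemma 5.6 gives type (iii). If $m\ge3$, the only possible inner level is $\{0\}$, by Lemma 5.4. If the last level is a single point, Lemma 5.3 excludes this inner level, and $\Omega$ is of type (i). Otherwise Lemma 5.5 gives type (ii), with $x=u$.

Conversely, for type (i) we have $m=N-1$, and (3) is trivial. For type (ii) we have $m\ge\lfloor N/2\rfloor$ and $S_k=S_{N-k}$, which gives (3). For a regular $n$-gon, the $k$ largest values of a linear function are taken on consecutive vertices. For $k<n$, the sums of $k$ consecutive vertices form a positive multiple of the vertex set if $k$ is odd, and of the set of edge midpoints if $k$ is even. So $S_k$ is a positive multiple of $S_1$ or of $S_2$. For even $n$, adding the center inserts a zero in the middle of every sorted list and produces no new partial sum.

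Finally, let $d=1$. Then $m=1$, and (3) says that every $S_k$ is a multiple of $S_1$. This holds if $\Omega=-\Omega$. If it holds, then $S_1(-x)=S_{N-1}(x)=cS_1(x)$ forces $c=1$. So all the $S_k$ are even and $\Omega=-\Omega$. ∎

We now turn to restricted measures that need not be epsilon scalings. Let $\check{\mathcal R}$ be the set of distortion risk measures over $\mathcal V$, and let $\widehat{\mathcal R}\subseteq\check{\mathcal R}$ consist of those that extend. Corollary 5.5 of Lagos et al. states that this inclusion can be strict.

**Corollary 5.7.** *Let $\mathbb P$ be uniform on a finite set $\Omega$ that affinely spans $\mathbb R^d$, $d\ge2$.*

1. *If $\Omega$ is not of type (i) or (ii), then $\widehat{\mathcal R}=\check{\mathcal R}$ if and only if $\Omega$ is of type (iii).*
2. *If no $d+1$ scenarios lie on a hyperplane, then $\widehat{\mathcal R}=\check{\mathcal R}$ if and only if $\Omega$ is the vertex set of a simplex or of an affinely regular polygon.*

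*Proof.* We first show that equality holds for type (iii), taking the polygon to be regular. Let $\mu\in\check{\mathcal R}$ and $f(x):=\mu(x'\tilde\omega)$. By law invariance, $f$ is invariant under the dihedral group. Every difference of scenarios is perpendicular to a mirror. So the variables $x'\tilde\omega$ are comonotone as $x$ ranges over a closed sector between adjacent mirrors, and $f$ is linear on that sector. The invariant functions that are linear on each sector form a space of dimension two.

Each sector is bounded by an edge normal and a vertex direction. The function $S_1$ has a kink along the first and not along the second, and the reverse is true of $S_2$. Hence $f=a_1S_1+a_2S_2$, and convexity gives $a_1,a_2\ge0$. Monotonicity gives $f\le S_1$, which at an edge normal reads $a_1+2a_2\le1$. By (2), $\mu$ extends. Part 1 now follows from Theorem 5.1.

For a simplex, $\mathcal V$ contains all random variables, so equality holds. Under the hypothesis of part 2, a set of type (i) is a simplex, and a set of type (iii) does not contain its center. A set of type (ii) contains four coplanar points $\pm\omega^i,\pm\omega^j$. The hypothesis then forces $d=2$ and makes $\Omega$ a parallelogram, which is affinely regular. Theorem 5.1 gives part 2. ∎

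Two questions are not settled here. For general sets of types (i) and (ii), every admissible epsilon scaling extends, but we do not determine when all other elements of $\check{\mathcal R}$ do. We also do not treat unequal scenario probabilities, to which the counting argument in Lemma 5.4 does not directly apply.
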